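\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\let\emptyset=\varnothing
\newcommand{\lra}{\mathop{\Longrightarrow}\limits}
\newcommand{\query}[2]{\langle{#1}\,|\,{#2}\rangle}
\newcommand{\Set}[1]{\mathit{Set}({#1})}
\newcommand{\Dom}{\mathop{\mathrm{Dom}}}
\newcommand{\Ran}{\mathop{\mathrm{Ran}}}
\newcommand{\Pre}{\mathop{\mathrm{Pre}}}
\newcommand{\diag}{\mathop{\mathrm{diag}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Rlin}{\mathcal{R}_{\mathit{lin}}}
\newcommand{\otau}{\overline{\tau}}

\begin{document}

\title{The Filter Criterion with Unfolding Is Undecidable
for One Linear Rule of Arity Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The filter criterion of Payet and Mesnard is a sufficient condition for
a binary CLP rule to loop. When it fails, one can unfold the rule and try
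again. We study how far this process goes for linear constraints over the
reals or the rationals. We prove that it is undecidable whether some
unfolding of a single rule of arity three satisfies the criterion, so the
number of unfoldings needed has no computable bound. These rules contain
strict inequalities; from arity four on, non-strict ones suffice. We also
show that the question is decidable in arity one, and that an algorithm for
arity two would solve the target discounted-sum problem.
\end{abstract}


\section{Introduction}\label{sec-intro}

A static non-termination analysis raises two decision problems. The first
is whether a given program loops. The second is whether the analysis, given
enough time, will ever say so. This paper is about the second problem,
for the analysis of constraint logic programs designed by Payet and
Mesnard~\cite{PM05,PM06,PM09}.

That analysis computes finitely many binary unfoldings of a
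program~\cite{CT99} and tests each recursive rule so obtained. The simplest
test is subsumption, which asks that the body of the rule be more general than
its head. The criterion of~\cite{PM05} is stronger. It uses a \emph{filter}
to set aside some arguments whose values, within a prescribed set, have no
influence on derivations, and it requires subsumption for the other arguments
only. Precision can therefore be gained by choosing better filters, a
problem left open in~\cite{PM05} and taken up in~\cite{PM09}, or by unfolding
further. We grant the analysis both improvements in full: it may use any
filter on any unfolding. The \emph{depth} of a rule is the least number of
copies of it that have to be composed before the criterion applies.

For a single rule with non-strict linear constraints over the reals or the
rationals, the first problem has recently been settled. Karimov, Ouaknine and
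Worrell decide the existence of an infinite run~\cite{KOW26}. Zhao, Zhao and Gan
prove that the existence of arbitrarily long runs is NP-complete~\cite{ZZG26},
and this is exactly the property that the criterion certifies. One might
expect the second problem to be decidable as well, because a single conjunction
of inequalities describes a convex relation and offers no control flow.

Our main result is that it is not. We consider one rule whose constraints are
linear with rational coefficients, and we ask whether its depth is finite.
\begin{itemize}
\item In every fixed arity $n\geq 3$, with strict inequalities allowed, the
  problem is $\Sigma^0_1$-complete, and finite depths have no computable bound.
\item In every fixed arity $n\geq 4$, the same holds for rules with non-strict
  inequalities and bounded variables.
\item In arity two, with strict inequalities allowed, the target discounted-sum
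  problem~\cite{BHO15} Turing-reduces to it. To our knowledge, the
  decidability of that problem is open.
\item In arity one, the problem is decidable.
\end{itemize}
In the first two results the rules have a ground query that calls itself, and
the filter is known in advance: if any filter works, then the condition
$0\leq Z\leq 1$ on the third argument does. What cannot be decided is whether
this argument ever becomes neutral.

Sect.~\ref{sec-prelim} recalls the criterion and restates it in terms of
relations. In Sect.~\ref{sec-lines} we simulate a counter machine by moving a
line in the plane. In Sect.~\ref{sec-undec} we fit the simulation into one
convex relation and derive undecidability. Sect.~\ref{sec-small} deals with
arities one and two, and Sect.~\ref{sec-earlier} discusses earlier work.


\section{Preliminaries}\label{sec-prelim}

We write $[1,n]$ for $\{1,\dots,n\}$ when speaking of argument positions. For
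$\tau\subseteq[1,n]$, we let $\otau:=[1,n]\setminus\tau$, and we denote by
$x_\tau$ and $A_\tau$ the projections of $x\in\RR^n$ and $A\subseteq\RR^n$
on the coordinates in $\tau$. The norm $\|\cdot\|$ is the maximum norm.

\subsection{Rules and Unfoldings}

We work in the constraint domain $\Rlin$. A \emph{constraint} is a finite
conjunction of linear equations and strict or non-strict linear inequalities,
with rational coefficients, over real variables. A \emph{rule of arity $n$} is
\[r:=p(\tilde X)\leftarrow c\diamond p(\tilde Y)\;,\]
where $\tilde X$ and $\tilde Y$ are disjoint sequences of $n$ distinct
variables and $c$ is a satisfiable constraint. The values of
$(\tilde X,\tilde Y)$ in the solutions of $c$ form a convex set
$R\subseteq\RR^n\times\RR^n$, the \emph{relation of $r$}. Its two projections
are $\Dom R$ and $\Ran R$. A \emph{run} is a sequence of points whose
consecutive pairs are in $R$.

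A \emph{query} $S:=\query{p(\tilde t)}{d}$ describes the set $\Set{S}$ of values
of $\tilde t$ in the solutions of the constraint $d$. We need only two facts
about the operational semantics of~\cite{PM05}. A derivation step $S\lra_r T$
exists exactly when $\Set{S}$ meets $\Dom R$, and then $\Set{T}$ is the image of
$\Set{S}$ under $R$. A query \emph{loops} if it has an infinite derivation.
Thus $\query{p(\tilde X)}{c}$ loops exactly when there are arbitrarily long runs.

For $k\geq 1$, the \emph{unfolding} $r^k$ is obtained by chaining $k$ renamed
copies of $c$. Its relation is the $k$-fold composition $R^k$, and it is a rule
when $R^k\neq\emptyset$.

\subsection{The Filter Criterion}

The next definition is that of~\cite{PM05}, specialized to one predicate symbol.

\begin{definition}[Derivation Neutral Filter]
  A \emph{filter} $\Delta$ consists of a set of positions
  $\tau\subseteq[1,n]$ and a query that describes a non-empty set
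  $D\subseteq\RR^\tau$. A query $S'$ is \emph{$\Delta$-more general} than $S$ if
  $\Set{S}_{\otau}\subseteq\Set{S'}_{\otau}$ and $\Set{S'}_\tau\subseteq D$.
  The filter is \emph{DN} for $r$ if, whenever $S\lra_r T$ and $S'$ is
  $\Delta$-more general than $S$, there is a step $S'\lra_r T'$ with $T'$
  $\Delta$-more general than $T$.
\end{definition}

\begin{definition}[Depth]
  The rule $r$ \emph{passes with $\tau$} if some filter $\Delta$ with set of
  positions $\tau$ is DN for $r$ and makes $\query{p(\tilde Y)}{c}$
  $\Delta$-more general than $\query{p(\tilde X)}{c}$. The \emph{depth} of $r$
  is the least $k\geq 1$ such that $r^k$ is a rule that passes with some $\tau$.
  It is $\infty$ if there is no such $k$.
\end{definition}

The criterion \cite[Proposition~1]{PM05} states that $\query{p(\tilde X)}{c}$
loops if $r$ passes. The case $\tau=\emptyset$ is the subsumption test.
The following lemma adapts the logical characterizations
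of~\cite{PM05,PM09} to our purposes.

\begin{lemma}\label{lem-pass}
  A rule with relation $R$ passes with $\tau$ if and only if both of the
  following conditions hold.
  \begin{description}
  \item[(C1)] If $(x,y)\in R$, $x'_{\otau}=x_{\otau}$ and
    $x'_\tau\in(\Ran R)_\tau$, then $(x',y')\in R$ for some $y'$ with
    $y'_{\otau}=y_{\otau}$.
  \item[(C2)] $(\Dom R)_{\otau}\subseteq(\Ran R)_{\otau}$.
  \end{description}
  In that case one can take $D=(\Ran R)_\tau$.
\end{lemma}
\begin{proof}
  The body query is $\Delta$-more general than the head query exactly when
  (C2) holds and $(\Ran R)_\tau\subseteq D$.

  Suppose that the rule passes. By quantifier elimination, the counterexamples
  $(x,y,x')$ to (C1) are defined by a Boolean combination of rational linear
  inequalities. So it suffices to check (C1) for rational $x,y,x'$. The query
  $S':=\query{p(x')}{\mathit{true}}$ is $\Delta$-more general than
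  $S:=\query{p(x)}{\mathit{true}}$, and $S\lra_r T$ with $y\in\Set{T}$. Hence
  $S'\lra_r T'$ with $y_{\otau}\in\Set{T'}_{\otau}$, which provides $y'$.

  Conversely, assume (C1) and (C2). The set $D:=(\Ran R)_\tau$ is described by
  the projection of the body query. Let $S\lra_r T$ and let $S'$ be
  $\Delta$-more general than $S$. For each $y$ in the non-empty set $\Set{T}$,
  choose $x\in\Set{S}$ with $(x,y)\in R$, and then $x'\in\Set{S'}$ with
  $x'_{\otau}=x_{\otau}$. As $x'_\tau\in D$, (C1) shows that the step
  $S'\lra_r T'$ exists and that $y_{\otau}\in\Set{T'}_{\otau}$. Finally,
  $\Set{T'}_\tau\subseteq(\Ran R)_\tau=D$. \qed
\end{proof}

Conditions (C1) and (C2) are sentences of linear arithmetic. Passing is
therefore decidable, and finiteness of the depth is a $\Sigma^0_1$ property.
The lemma is also valid over the rationals, where these sentences have the same
truth values. So a rule has the same depth over both fields.

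The conditions called DNlog in~\cite{PM05} and in~\cite{PM09} differ from each
other, but this does not matter here. Once $(\Ran R)_\tau\subseteq D$, both
say that (C1) holds with $x'_\tau$ ranging over $D$. Using either in place
of DN leaves all depths unchanged.

\begin{example}
  Let $r:=p(X_1,X_2)\leftarrow X_1\geq 0\land Y_1=X_2\land Y_2=1
  \diamond p(Y_1,Y_2)$. Condition (C2) fails if $2\notin\tau$, and (C1) fails if
  $2\in\tau$. The relation of $r^2$ sends the non-negative quadrant to the point
  $(1,1)$, so $r^2$ passes with $\{1,2\}$. The depth of $r$ is $2$.
\end{example}


\section{Computing with Lines}\label{sec-lines}

One of our three arguments will be the filtered one, so the simulation has to
take place in the plane. To be compatible with convexity, it must stay close
to a convex curve, which leaves little room for storing data in a point.
We store the data in the coefficients of a line that crosses the curve.

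\subsection{Multiplier Systems}

We start from the multiplicative form of counter machines due to
Minsky~\cite{Min67} and Conway~\cite{Con72}.

\begin{definition}[Multiplier System]
  A \emph{multiplier system} consists of integers $M\geq 2$ and $n_0\geq 1$, a
  set $F\subseteq\ZZ/M\ZZ$ and rationals $\rho_a\geq 2$ for $a\in\ZZ/M\ZZ$, such
  that the sequence given by
  \[a_l:=n_l\bmod M\;,\qquad n_{l+1}:=\rho_{a_l}n_l\]
  consists of integers. The system \emph{stops} if $a_l\in F$ for some $l$.
\end{definition}

\begin{lemma}\label{lem-minsky}
  From a two-counter machine one can compute a multiplier system that stops if
  and only if the machine halts from zero counters.
\end{lemma}
\begin{proof}
  Give the instructions distinct primes $\mathsf{p}_j>5$ and let
  $M:=6\prod_j\mathsf{p}_j$. Represent instruction $j$ with counters $c_1,c_2$ by
  any number $\mathsf{p}_j2^{c_1}3^{c_2}5^{c_3}$ with $c_3\in\mathbb{N}$, and let
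  $n_0$ be the prime of the first instruction. The residue modulo $M$ determines
  the instruction and the outcome of both zero tests. It thus determines a factor
  $f\,\mathsf{p}_{j'}/\mathsf{p}_j$, with $f\in\{1,2,\frac12,3,\frac13\}$, that
  performs one step. Multiply this factor by a power of $5$ so that it is at least
  $2$. Let $F$ be the set of residues divisible by the prime of the halting
  instruction, and let $\rho_a:=2$ on $F$ and on all unused residues. \qed
\end{proof}

We fix a multiplier system until the end of Sect.~\ref{sec-rules}.

\subsection{Three Families of Lines}

Each point $(i,i^2)$ of the parabola, for $i\in\ZZ$, is given its own affine
coordinates. For $x=(s,q)\in\RR^2$, the coordinates of $x$ in \emph{chart $i$} are
\[[x]_i=(u_i(x),v_i(x)):=(s-i,\;q-2is+i^2)\;.\]
Chart $0$ is the identity. If $[x]_j=(u,v)$ and $d=j-i$, then
\begin{equation}\label{eq-chart}
  [x]_i=(u+d,\;v+2du+d^2)\;.
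\end{equation}
In particular $[x]_{i+1}=J([x]_i)$, where $J(s,q):=(s-1,\,q-2s+1)$.

For $0<\xi,\eta<1$, we define three lines in the $(u,v)$-plane, together with
three invertible linear maps that do not depend on $\xi$ and $\eta$:
\[\begin{array}{l@{\;}l@{\qquad}l}
  \Lambda_1(\xi,\eta): & u+\xi\eta(2u+v)=\xi-\xi\eta\;, &
    E_1(u,v):=(u+\frac12v,\;\frac13v)\;,\\[3pt]
  \Lambda_2(\xi,\eta): & u-\xi\eta(u+\frac32v)=-\eta-\frac12\xi\eta\;, &
    E_2(u,v):=(-u-\frac32v,\;3v)\;,\\[3pt]
  \Lambda_3(\xi,\eta): & u+\frac12\xi\eta v=\frac12(\xi+\xi\eta)\;, &
    E_3(u,v):=(2u,\;v)\;.
\end{array}\]
The change of chart $J$ adds unwanted terms to the equation of a line. The
families are chosen so that these terms cancel after three changes of chart.

\begin{lemma}\label{lem-lines}
  For $0<\xi,\eta,\zeta<1$, we have
  \begin{align*}
    J\,\diag(\xi^{-1},\xi^{-2}\eta^{-1})\,E_1\,\Lambda_1(\xi,\eta)
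      &=\Lambda_2(\xi,\eta)\;,\\
    J\,\diag(\eta^{-1},\xi^{-1}\eta^{-2})\,E_2\,\Lambda_2(\xi,\eta)
      &=\Lambda_3(\xi,\eta)\;,\\
    J\,\diag(\xi^{-1},\zeta^{-1})\,E_3\,\Lambda_3(\xi,\eta)
      &=\Lambda_1(\eta,\zeta)\;.
  \end{align*}
\end{lemma}
\begin{proof}
  Substituting $u=s-1$ and $v=q-2s+1$, we find that the preimages under $J$ of
  the three right-hand sides are
  \begin{align}
    (1+2\xi\eta)s-\tfrac32\xi\eta q&=1-\eta\;,\label{eq-l2}\\
    (1-\xi\eta)s+\tfrac12\xi\eta q&=1+\tfrac12\xi\;,\label{eq-l3}\\
    s+\eta\zeta q&=1+\eta\;.\label{eq-l1}
  \end{align}
  In each case, now let $(s,q)$ be the image of $(u,v)$ under the linear map that
  is applied before $J$.
  In the first case, $u+\frac12v=\xi s$ and $v=3\xi^2\eta q$. The equation of
  $\Lambda_1(\xi,\eta)$ becomes
  $\xi s-\frac32\xi^2\eta q+2\xi^2\eta s=\xi-\xi\eta$, which is (\ref{eq-l2})
  multiplied by $\xi$.
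  In the second case, $u+\frac32v=-\eta s$ and $v=\frac13\xi\eta^2q$. The equation
  of $\Lambda_2(\xi,\eta)$ becomes
  $-\eta s-\frac12\xi\eta^2q+\xi\eta^2s=-\eta-\frac12\xi\eta$, which is
  (\ref{eq-l3}) multiplied by $-\eta$.
  In the third case, $u=\frac12\xi s$ and $v=\zeta q$, and the equation of
  $\Lambda_3(\xi,\eta)$ becomes (\ref{eq-l1}) multiplied by $\frac12\xi$. \qed
\end{proof}

\subsection{Finite Control}

We shall produce the diagonal matrices of Lemma~\ref{lem-lines} as powers of
finitely many matrices, selected by a finite control. The \emph{states} are the
tuples $(1,a)$, $(2,a,a')$ and $(3,a,a')$ with $a,a'\in\ZZ/M\ZZ$. Number them
from $1$ to $N/2$, where $N$ is twice their number. The integers $0,\dots,N$ are
called \emph{nodes}. Node $0$ is the \emph{start node}, and the $j$-th state has
the \emph{stay node} $2j-1$ and the \emph{leave node} $2j$. The leave nodes of
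the states $(3,a,a')$ with $a'\in F$ are \emph{stop nodes}. A node that is neither
the start node nor a stop node is \emph{ordinary}.

The following table gives each state $\alpha$ an exponent $e(\alpha)\geq 2$, and
each ordinary node a target state and a matrix ($I$ is the identity).
\[\begin{array}{l@{\qquad}l@{\qquad}l@{\qquad}l}
  \text{state }\alpha & e(\alpha) & \text{stay node} & \text{leave node}\\ \hline
  (1,a)    & 2+\rho_a        & (1,a),\ I      & (2,a,1),\ E_2\\
  (2,a,a') & 2+1/\rho_a      & (2,a,a'+1),\ I & (3,a,a'),\ E_3\\
  (3,a,a') & \rho_a\rho_{a'} & (3,a,a'),\ I   & (1,a'),\ E_1\quad(a'\notin F)
\end{array}\]
Let $L_\alpha:=\diag(b,b^{e(\alpha)})$, for an integer $b$ chosen below. If an
ordinary node $i$ has target $\alpha$ and matrix $E$, and $j$ is the stay node of
$\alpha$, we define an affine bijection $T_i$ of the plane by
\[[T_ix]_j:=L_\alpha E\,[x]_i\;.\]

Let $\theta:=1/50$, $W:=(N+1)^2$ and
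$\mathcal{B}:=\{(s,q)\mid -1\leq s\leq N+1,\ -1\leq q\leq W\}$.
We choose $b\geq 50$ such that all the $b^{e(\alpha)}$ are integers and
\begin{equation}\label{eq-small}
  \|[T_i^{-1}y]_i\|\leq\theta\qquad
  \text{for every ordinary $i$ and every $y\in\mathcal{B}$}\;.
\end{equation}
Such a $b$ can be computed. Indeed, let $b$ range over the $d$-th powers, where
$d$ is a common denominator of the exponents. The box $\mathcal{B}$ does not
depend on $b$, so $[T_i^{-1}y]_i=E^{-1}L_\alpha^{-1}[y]_j$ tends to $0$
uniformly on it, and (\ref{eq-small}) can be tested at its corners.

\begin{definition}[Itinerary]
  A \emph{phase of length $n$} makes $n$ moves, starting from an ordinary leave
  node. Each move goes from the current node to a node of its target state: to
  the stay node in the first $n-1$ moves, and to the leave node in the last one.

  The \emph{itinerary} is the following sequence of nodes $i_0,i_1,\dots$ We let
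  $i_0:=0$ and $t_0:=1$, and $i_1$ is the leave node of $(3,0,a_0)$. At time $t_l$,
  the itinerary ends if $a_l\in F$. Otherwise it continues with three phases of
  lengths $n_l$, $n_{l+1}$ and $n_l$, and $t_{l+1}:=t_l+2n_l+n_{l+1}$.
  We denote by $m$ the time at which the itinerary ends, with $m:=\infty$ if
  the system does not stop.
\end{definition}

By induction, the three phases that follow time $t_l$ end at the leave nodes of
$(1,a_l)$, $(2,a_l,a_{l+1})$ and $(3,a_l,a_{l+1})$, because the second phase
counts its own length modulo $M$. So the itinerary is well defined, $i_t$ is
ordinary for $1\leq t<m$, and $i_m$ is a stop node if $m$ is finite. Time indices
are always finite below, even when $m=\infty$.

\begin{example}\label{ex-system}
  Let $M=4$, $F=\{0\}$, $n_0=1$ and $\rho_a=2$ for all $a$. Then $n_1=2$ and
  $n_2=4$, so $t_1=5$ and $m=t_2=13$.
\end{example}

Put $\xi_l:=b^{-n_l}$. Let $\ell_1$ be the line that reads
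$\Lambda_1(\xi_0,\xi_1)$ in chart $i_1$, and let $\ell_{t+1}:=T_{i_t}\ell_t$ for
$1\leq t<m$.

\begin{proposition}[Simulation]\label{prop-sim}
  If $t=t_l\leq m$, then $\ell_t$ reads $\Lambda_1(\xi_l,\xi_{l+1})$ in chart
  $i_t$. In particular, $\ell_t$ contains a point $x$ with $v_{i_t}(x)=0$ and
  $|u_{i_t}(x)|\leq\theta$.
\end{proposition}
\begin{proof}
  All target states in a phase have the same matrix $L_\alpha$. Read from the
  chart of its first node to the chart of its last node, a phase of length $n$
  therefore acts as $JL_\alpha^nE$, where $E$ is the matrix of the first node.
  In the three phases after time $t_l$, the matrices $E$ are $E_1,E_2,E_3$.
  As $n_{l+1}=\rho_{a_l}n_l$ and $n_{l+2}=\rho_{a_l}\rho_{a_{l+1}}n_l$, the
  matrices $L_\alpha^n$ are
  \[\diag(b^{n_l},b^{2n_l+n_{l+1}}),\quad
    \diag(b^{n_{l+1}},b^{n_l+2n_{l+1}}),\quad
    \diag(b^{n_l},b^{n_{l+2}})\;.\]
  The first claim follows by induction from Lemma~\ref{lem-lines}, with
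  $(\xi,\eta,\zeta)=(\xi_l,\xi_{l+1},\xi_{l+2})$. The line $\Lambda_1(\xi,\eta)$
  meets $v=0$ at $u=(\xi-\xi\eta)/(1+2\xi\eta)$, and
  $0<u<\xi\leq 1/b\leq\theta$. \qed
\end{proof}

\subsection{Monotonicity}

Let $K:=\{(u,v)\mid v\geq|u|/2\}$. We write $x\preceq_i x'$ if
$[x']_i-[x]_i\in K$. This is a partial order, since $K$ is a pointed convex cone.
If $x\preceq_i x'$ and $x\neq x'$, then $v_i(x)<v_i(x')$.

\begin{lemma}\label{lem-mono}
  If $1\leq t<m$ and $x\preceq_{i_t}x'$, then
  $T_{i_t}x\preceq_{i_{t+1}}T_{i_t}x'$.
\end{lemma}
\begin{proof}
  On $K$ we have $|u|\leq 2v$, so each of $I,E_1,E_2,E_3$ maps $K$ into
  $\{|u|\leq 9v\}$. As $e(\alpha)\geq 2$ and $b\geq 27$, every $L_\alpha$ maps the
  latter cone into $\{v\geq 3|u|\}\subseteq K$. This settles the case where
  $i_{t+1}$ is a stay node. If it is a leave node, we also apply the linear part
  $(u,v)\mapsto(u,v-2u)$ of $J$, which maps $\{v\geq 3|u|\}$ into $K$. \qed
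\end{proof}


\section{Undecidability of the Criterion under Unfolding}\label{sec-undec}

We now merge the maps $T_i$ into one convex relation. Most paths of this relation
have nothing to do with the itinerary. The point is that a path which follows
the itinerary exactly is determined by its two ends, until the system stops.
Condition (C1) is able to detect this.

\subsection{A Convex Relation in the Plane}

For a point $y$ with $[y]_{i_1}=(u,v)$, let
\[\omega(y):=v\;,\qquad
  \lambda(y):=u+\xi_0\xi_1(2u+v)-\xi_0+\xi_0\xi_1\;,\qquad
  g(y):=\omega(y)+|\lambda(y)|\;.\]
Thus $\ell_1$ is the line $\lambda=0$. Fix a rational $\varepsilon>0$ such that
$\varepsilon(|\omega|+|\lambda|)\leq\theta$ on $\mathcal{B}$. Each node $i$ imposes
a condition on a pair $(x,y)$ of points and has an affine \emph{slack}
$\sigma_i(x,y)$:
\[\begin{array}{l@{\qquad}l@{\qquad}l}
  \text{node }i & \text{condition} & \sigma_i(x,y)\\ \hline
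  \text{start}    & v_0(x)\geq|u_0(x)|/2+\varepsilon g(y)
                  & v_0(x)-\varepsilon\omega(y)\\
  \text{ordinary} & T_i^{-1}y\preceq_i x & v_i(x)-v_i(T_i^{-1}y)\\
  \text{stop}     & v_i(x)\geq 0         & v_i(x)
\end{array}\]
Each condition is a conjunction of at most four non-strict rational linear
inequalities, and it implies that the corresponding slack is non-negative.

\begin{definition}[Path]
  Let $Q$ be the set of pairs in $\mathcal{B}\times\mathcal{B}$ that satisfy the
  conditions of all nodes. A \emph{path of length $k$} is a sequence
  $x_0,\dots,x_k$ whose consecutive pairs are in $Q$. It is \emph{strict} if the
  slacks of all stop nodes are positive at every step.
\end{definition}

We say that $x$ is \emph{near} node $i$ if $\|[x]_i\|\leq 2\theta$, and
\emph{clear of} $i$ if $v_i(x)-|u_i(x)|/2\geq 1/3$. The next lemma shows that
near a node, only the condition of that node matters.

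\begin{lemma}\label{lem-clear}\hspace{0cm}
  \begin{enumerate}
  \item If $x$ is clear of $i$ and $y\in\mathcal{B}$, then $(x,y)$ satisfies the
    condition of $i$, and $\sigma_i(x,y)>\theta$.
  \item If $x$ is near a node, then $x\in\mathcal{B}$, $v_0(x)\leq W-\theta$, and
    $x$ is clear of all other nodes.
  \item The points $o:=(0,1)$ and $o':=(0,W)$ are clear of all nodes.
  \end{enumerate}
\end{lemma}
\begin{proof}
  The first item follows from (\ref{eq-small}), the choice of $\varepsilon$ and
  the inequality $\frac13-\frac32\theta>\theta$. For the second, let
  $[x]_j=(u,v)$ with $|u|,|v|\leq 0.04$. Then $x=(j+u,\,j^2+2ju+v)$, which gives
  the first two claims. For $d=j-i\neq 0$, formula (\ref{eq-chart}) gives
  \[v_i(x)-|u_i(x)|/2\;\geq\;d^2-0.58\,|d|-0.06\;\geq\;0.36\;.\]
  Finally, for $x=(0,q)$ we have $v_i(x)-|u_i(x)|/2=q+i^2-i/2\geq q$. \qed
\end{proof}

\subsection{Exact Paths}

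For $h\in\RR$, let $\pi_0(h):=(0,\varepsilon h)$, let $\pi_1(h)$ be the point of
$\ell_1$ at which $\omega=h$, and let $\pi_{t+1}(h):=T_{i_t}\pi_t(h)$ for
$1\leq t<m$. For $1\leq t\leq m$, the map $\pi_t$ is an affine parametrization
of $\ell_t$. Note that $g(\pi_1(h))=h$.

\begin{lemma}\label{lem-exact}
  If $1\leq k\leq m$ and $\pi_k(h)\in\mathcal{B}$, then
  $\pi_0(h),\dots,\pi_k(h)$ is a strict path. For $t<k$, the point $\pi_t(h)$ is
  near $i_t$ and $\sigma_{i_t}(\pi_t(h),\pi_{t+1}(h))=0$.
\end{lemma}
\begin{proof}
  We argue by descending induction on $t$. Suppose that
  $\pi_{t+1}(h)\in\mathcal{B}$. Then $\pi_t(h)$ is near $i_t$, by (\ref{eq-small})
  if $t\geq 1$ and by the choice of $\varepsilon$ if $t=0$. By definition, the
  condition of $i_t$ holds with slack $0$, and $i_t$ is not a stop node.
  By Lemma~\ref{lem-clear}, $\pi_t(h)\in\mathcal{B}$ and all other conditions hold
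  with positive slack. \qed
\end{proof}

We call these paths \emph{exact}. The points $\pi_t(h)$ also bound arbitrary
paths from above.

\begin{lemma}\label{lem-compare}
  Let $x_0,\dots,x_k$ be a path with $1\leq k\leq m$, and let $h\geq g(x_1)$.
  Then $x_k\preceq_{i_k}\pi_k(h)$. If $x_k=\pi_k(h)$, then $x_t=\pi_t(h)$ for
  $1\leq t\leq k$.
\end{lemma}
\begin{proof}
  Let $(u,v):=[\pi_1(h)]_{i_1}-[x_1]_{i_1}$ and $\kappa:=\xi_0\xi_1$. Then
  \[v=h-\omega(x_1)\geq|\lambda(x_1)|=|(1+2\kappa)u+\kappa v|\;.\]
  Hence $(1+2\kappa)|u|\leq(1+\kappa)v$, so $(u,v)\in K$. This is the case $k=1$.
  Now suppose that $x_t\preceq_{i_t}\pi_t(h)$ for some $t<k$. The condition of
  $i_t$ gives
  \[T_{i_t}^{-1}x_{t+1}\;\preceq_{i_t}\;x_t\;\preceq_{i_t}\;\pi_t(h)\;.\]
  By Lemma~\ref{lem-mono}, $x_{t+1}\preceq_{i_{t+1}}\pi_{t+1}(h)$. If
  $x_{t+1}=\pi_{t+1}(h)$, the two ends of the displayed chain coincide, so
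  $x_t=\pi_t(h)$. Both claims follow by induction. \qed
\end{proof}

\begin{proposition}[Rigidity]\label{prop-rigid}
  If $1\leq k\leq m$, there is an exact path of length $k$, and no other path of
  length $k$ has the same first and last points.
\end{proposition}
\begin{proof}
  Choose $l$ with $k\leq t_l\leq m$. By Proposition~\ref{prop-sim}, there is an $h$
  such that $\pi_{t_l}(h)$ is near $i_{t_l}$, hence in $\mathcal{B}$.
  Lemma~\ref{lem-exact} yields an exact path, which we truncate to length $k$.
  Let $x_0,\dots,x_k$ be a path with the same ends. As $x_0=(0,\varepsilon h)$, the
  condition of the start node gives $h\geq g(x_1)$, and Lemma~\ref{lem-compare}
  applies. \qed
\end{proof}

Suppose now that $m<\infty$. By Proposition~\ref{prop-sim}, there is an $h^*$ such
that $v_{i_m}(\pi_m(h^*))=0$ and $|u_{i_m}(\pi_m(h^*))|\leq\theta$. The map
$h\mapsto v_{i_m}(\pi_m(h))$ is strictly increasing. Indeed, in chart $i_1$ the
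derivative of $\pi_1$ is $(-\kappa/(1+2\kappa),1)\in K$, with $\kappa=\xi_0\xi_1$,
and the maps $T_{i_t}$ are injective and monotone.

\begin{proposition}[Rerouting]\label{prop-reroute}
  Let $x_0,\dots,x_k$ be a path with $k>m$ and $\sigma_0(x_0,x_1)\leq\theta$.
  \begin{enumerate}
  \item We have $h^*\leq g(x_1)$, and $h^*<g(x_1)$ if the path is strict.
  \item If $h^*\leq h\leq g(x_1)$ and $h$ is close enough to $h^*$, then
    \begin{equation}\label{eq-reroute}
      x_0,\;\pi_1(h),\dots,\pi_m(h),\;
      \underbrace{o,\dots,o}_{k-m-1},\;x_k
    \end{equation}
    is a path, which is strict if $h>h^*$. Its first step has
    $\sigma_0\geq\varepsilon(g(x_1)-h)$. In its last step, the slacks of the start
    node and of all ordinary nodes exceed $\theta$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  As $k>m$, the pair $(x_m,x_{m+1})$ satisfies the condition of the stop node
  $i_m$. So $v_{i_m}(x_m)\geq 0$, with strict inequality if the path is strict.
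  Lemma~\ref{lem-compare} gives
  $v_{i_m}(\pi_m(g(x_1)))\geq v_{i_m}(x_m)$, and the first item follows.

  The condition of the start node gives
  $|u_0(x_0)|/2\leq\sigma_0(x_0,x_1)\leq\theta$. Moreover,
  $|v_0(x_0)|\leq\sigma_0(x_0,x_1)+\varepsilon|\omega(x_1)|\leq 2\theta$. Hence
  $x_0$ is near $0$. Let $h$ be so close to $h^*$ that $\pi_m(h)$ is near $i_m$.
  By Lemma~\ref{lem-exact}, $\pi_1(h),\dots,\pi_m(h)$ is a strict path in
  $\mathcal{B}$. We check the other steps of (\ref{eq-reroute}) with
  Lemma~\ref{lem-clear}. For the step from $x_0$, only the start node matters, and
  \[v_0(x_0)-|u_0(x_0)|/2\;\geq\;\varepsilon g(x_1)\;\geq\;\varepsilon h
    \;=\;\varepsilon g(\pi_1(h))\;.\]
  This also gives the bound on $\sigma_0$. For the step from $\pi_m(h)$, only
  $i_m$ matters; its slack is non-negative, and positive if $h>h^*$. The steps from
  $o$ satisfy all conditions with slack greater than $\theta$. The last step starts
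  from $\pi_m(h)$ or $o$, and both are clear of every node that is not a stop
  node. \qed
\end{proof}

\subsection{The Rules}\label{sec-rules}

Below, $x$ and $y$ stand for pairs of arguments. We define
\[r_3:=p(x,z)\leftarrow c_3\diamond p(y,z')\;,\qquad
  r_4:=p(x,z,w)\leftarrow c_4\diamond p(y,z',w')\;.\]
Both $c_3$ and $c_4$ contain the constraints
\[(x,y)\in Q\;,\qquad 0\leq z\leq 2\;,\qquad 0\leq z'\leq 1\;.\]
The other constraints of $c_3$ are
\[z+\sigma_0(x,y)>0\;,\qquad \sigma_i(x,y)>0\ \text{ for each stop node $i$}\;.\]
The other constraints of $c_4$ are
\begin{gather*}
  0\leq w\leq\theta\;,\qquad 0\leq w'\leq\theta\;,\qquad v_0(x)+w\leq W\;,\\
  w'\leq z+\sigma_0(x,y)\;,\qquad
  w'\leq w+\sigma_i(x,y)\ \text{ for each ordinary node $i$}\;.
\end{gather*}
Let $R_3$ and $R_4$ be the relations of these rules. By Lemma~\ref{lem-clear},
the points $(o,1)$ and $(o,1,0)$ are their own successors under $R_3$ and $R_4$
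respectively. Hence all unfoldings are rules, and they all loop.

\begin{lemma}\label{lem-tau}
  An unfolding of $r_3$ or $r_4$ passes with $\tau$ if and only if $\tau=\{3\}$
  and its relation satisfies (C1) for this $\tau$.
\end{lemma}
\begin{proof}
  Let $0\leq z\leq 2$. By Lemma~\ref{lem-clear}, every point of
  $\mathcal{B}\times[0,1]$ is an $R_3$-successor of $(o,z)$. Likewise, every point
  of $\mathcal{B}\times[0,1]\times[0,\theta]$ is an $R_4$-successor of $(o,z,0)$
  and of $(o',z,0)$. So, for every $k$, these two boxes are the ranges of $R_3^k$
  and $R_4^k$, and the three points belong to the respective domains. It follows
  that (C2) holds exactly when $3\in\tau$.

  Suppose that $\tau$ meets $\{1,2\}$. Start from $(o,0)$, or $(o,0,0)$, and copy the
  coordinates in $\tau$ from a point of the range that begins with $(N+1,-1)$. The
  planar part $x$ becomes $(N+1,1)$, $(0,-1)$ or $(N+1,-1)$. In each case
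  $v_0(x)-|u_0(x)|/2\leq-\frac12<-\theta$, so the condition of the start node
  leaves no successor, and (C1) fails.

  Finally, (C1) fails for $R_4^k$ and $\tau=\{3,4\}$, because $(o',0,0)$ is in the
  domain while $(o',0,\theta)$ violates $v_0(x)+w\leq W$. \qed
\end{proof}

\begin{proposition}\label{prop-depth}
  For $r\in\{r_3,r_4\}$, the unfolding $r^k$ passes if and only if $k>m$. So both
  rules have depth $m+1$ if the system stops, and infinite depth otherwise.
\end{proposition}
\begin{proof}
  By Lemma~\ref{lem-tau}, we have to examine (C1) for $\tau=\{3\}$. It says that
  the initial value of $z$ in a run of length $k$ can be replaced by any value in
  $[0,1]$ without changing the initial and final values of the other arguments.

  \medskip\noindent\emph{The rule $r_3$.}
  The planar parts of the runs are the strict paths, since $z$ can be taken to be
  $1$ throughout. The initial value $z=0$ additionally requires
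  $\sigma_0(x_0,x_1)>0$. So (C1) holds exactly when, for each strict path of length
  $k$, some strict path of length $k$ with the same ends has $\sigma_0>0$ in its
  first step.

  If $k\leq m$, the exact path of Proposition~\ref{prop-rigid} is a counterexample.
  If $k>m$, consider a strict path with $\sigma_0(x_0,x_1)=0$.
  Proposition~\ref{prop-reroute} allows us to choose $h$ with $h^*<h<g(x_1)$, and
  then (\ref{eq-reroute}) is a path of the required kind.

  \medskip\noindent\emph{The rule $r_4$.}
  Let $k\leq m$. The exact path of Proposition~\ref{prop-rigid} becomes a run if
  we set $z=1$ and $w=\theta$ throughout; the guard $v_0(x)+w\leq W$ holds by
  Lemma~\ref{lem-clear}. Consider any run $(x_t,z_t,w_t)_{0\leq t\leq k}$ with the
  same $x_0$ and $x_k$ and with $z_0=0$. Its planar part is the same exact path, so
  $\sigma_{i_t}(x_t,x_{t+1})=0$ for $t<k$. Hence $w_1\leq 0$, and
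  $w_{t+1}\leq w_t$ for $1\leq t<k$. Thus $w_k\neq\theta$, and (C1) fails.

  Let $k>m$, and consider a run of length $k$. If $\sigma_0(x_0,x_1)>\theta$, then
  $z_0$ can be replaced by any value in $[0,1]$ with no other change. Otherwise,
  replace the planar part by (\ref{eq-reroute}) with $h=h^*$, keep $w_0$, $z_k$ and
  $w_k$, and set $z_t=w_t=0$ for $0<t<k$. As slacks are non-negative, the upper
  bounds on $w'$ hold in the first $k-1\geq 1$ steps, for any $z_0\in[0,1]$. They
  hold in the last step because the slacks involved exceed $\theta$. The guard
  $v_0(x)+w\leq W$ is unchanged at time $0$, and it follows from $x_t\in\mathcal{B}$
  for $0<t<k$. So (C1) holds. \qed
\end{proof}

\begin{example}[Example~\ref{ex-system} continued]
  The two rules built from this system have depth $14$.
\end{example}

\subsection{The Main Theorem}

\begin{theorem}\label{thm-main}
  Deciding whether a given rule has finite depth is $\Sigma^0_1$-complete on each
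  of the following classes:
  \begin{enumerate}
  \item the rules of arity $n$, for any fixed $n\geq 3$;
  \item the rules of arity $n$ that contain no strict inequality and have a bounded
    relation, for any fixed $n\geq 4$.
  \end{enumerate}
  In neither case is there a computable function of the size of a rule that bounds
  its depth whenever the depth is finite. All this remains true for rules that have
  a rational point $x$ with $(x,x)\in R$.
\end{theorem}
\begin{proof}
  Membership in $\Sigma^0_1$ was noted after Lemma~\ref{lem-pass}. The rules $r_3$
  and $r_4$ can be computed from the multiplier system, and they have rational fixed
  points. Halting of two-counter machines is $\Sigma^0_1$-complete~\cite{Min67}, so
  Lemma~\ref{lem-minsky} and Proposition~\ref{prop-depth} give hardness in arities
  three and four. For larger arities, add arguments whose head and body values
  range independently over $[0,1]$. Conditions (C1) and (C2) for $\tau$ then reduce
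  to the same conditions for the original positions in $\tau$, so the depth does not
  change. Finally, a computable bound would let us decide the problem by testing
  finitely many unfoldings. \qed
\end{proof}

By Lemmas~\ref{lem-pass} and~\ref{lem-tau}, an unfolding of $r_3$ passes exactly
when the filter with $\tau=\{3\}$ and $D=[0,1]$ is DN for it. So the result
does not depend on any search for filters.

\begin{corollary}
  Let $\Delta$ be the filter that imposes $0\leq Z\leq 1$ on the third argument.
  It is undecidable whether $\Delta$ is DN for some unfolding of a given rule of
  arity three.
\end{corollary}


\section{Smaller Arities}\label{sec-small}

\subsection{Arity One}

\begin{theorem}\label{thm-one}
  It is decidable whether a rule of arity one has finite depth.
\end{theorem}
\begin{proof}
  By Lemma~\ref{lem-pass}, a rule $r^k$ passes with $\emptyset$ exactly when
  $\Dom R^k\subseteq\Ran R^k$, and with $\{1\}$ exactly when
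  $\Ran R^k\subseteq\Dom R^k$. The second test is the first one for the converse
  relation, so we consider only the first.

  Let $\Pre A$ be the set of points with a successor in $A$. Put $D_0:=\RR$ and
  $D_{k+1}:=\Pre D_k$, so that the $D_k=\Dom R^k$ form a decreasing sequence of
  intervals. The test is equivalent to $D_k\subseteq\Ran R$. Indeed, under this
  inclusion each point of $D_k$ has a predecessor in $D_{k+1}\subseteq D_k$, and we
  can go back $k$ times. Let $G:=\RR\setminus\Ran R$. It suffices to decide whether
  \begin{equation}\label{eq-all}
    D_k\cap G\neq\emptyset\qquad\text{for all }k\geq 1\;.
  \end{equation}
  If (\ref{eq-all}) holds, no unfolding passes the test. If it fails, we find the
  least $k$ at which it fails, and some unfolding passes the test exactly when this
  $D_k$ is non-empty.

  Consider the families of intervals $(I_\epsilon)_{\epsilon>0}$ defined by the
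  conjunction of one formula from each of the following rows, where $\beta$ and
  $\gamma$ are real parameters:
  \[\begin{array}{l@{\qquad}l@{\qquad}l@{\qquad}l@{\qquad}l}
    \mathit{true}, & x\leq\beta,  & x<\beta,  & x<\beta+\epsilon,  & x<-1/\epsilon;\\
    \mathit{true}, & x\geq\gamma, & x>\gamma, & x>\gamma-\epsilon, & x>1/\epsilon.
  \end{array}\]
  We claim that (\ref{eq-all}) holds if and only if one of these families satisfies
  \begin{equation}\label{eq-family}
    \forall\epsilon>0\;\big(I_\epsilon\cap G\neq\emptyset\;\land\;
    \exists\epsilon'>0\;\;I_{\epsilon'}\subseteq\Pre I_\epsilon\big)\;.
  \end{equation}
  The existence of such a family is a sentence in the theory of the real field, so
  it is decidable~\cite{Tar51}.

  If (\ref{eq-family}) holds, then by induction each $D_k$ contains some
  $I_\epsilon$, and (\ref{eq-all}) follows. Conversely, assume (\ref{eq-all}). Call
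  two families of sets \emph{interlaced} if every member of either contains a member
  of the other. Let $U_k$ be the downward closure of $D_k$. If $(U_k)$ is eventually
  constant, it is interlaced with the family given by one of the first three formulas
  of the first row. Otherwise $\sup U_k$ decreases strictly infinitely often, since at
  most two half-lines $U_k$ share a supremum. It then tends to a real $\beta$ or to
  $-\infty$, and the fourth or the fifth formula gives an interlaced family. The upward
  closures are treated with the second row. As $D_k$ is the intersection of its two
  closures and all these families are monotone, we obtain a family $(I_\epsilon)$
  interlaced with $(D_k)$. Given $\epsilon$, choose $k$ and $\epsilon'$ such that
  $D_k\subseteq I_\epsilon$ and $I_{\epsilon'}\subseteq D_{k+1}$. Then $I_\epsilon$
  meets $G$ and $I_{\epsilon'}\subseteq\Pre D_k\subseteq\Pre I_\epsilon$. \qed
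\end{proof}

\subsection{Arity Two}

An instance of the \emph{target discounted-sum problem}~\cite{BHO15} consists of
a rational $0<\mu<1$, two distinct rational weights and a rational target. The
question is whether the target equals $\sum_{j\geq0}w_j\mu^j$ for some sequence
$(w_j)$ of weights. After an affine change of the target, it is whether a rational
$t$ belongs to
\[C:=\Big\{(1-\mu)\sum_{j\geq 0}w_j\mu^j\;\Big|\;w_j\in\{-1,1\}\Big\}\;.\]
No algorithm is known to us; the problem is reported as open in~\cite{Bri26}.

\begin{theorem}\label{thm-two}
  The target discounted-sum problem Turing-reduces to finiteness of the depth for
  rules of arity two with one strict inequality.
\end{theorem}
\begin{proof}
  We have $C\subseteq[-1,1]$, with equality if $\mu\geq\frac12$. So assume
  $\mu<\frac12$ and $|t|\leq 1$. Put $\beta:=1/\mu$, $\gamma:=\beta-1>1$ and
  $f(s):=\beta|s|-\gamma$. The inverse branches of $f$ are
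  $s\mapsto\pm(\mu s+1-\mu)$, and the symmetric set $C$ is their attractor. Hence $C$ is
  the set of points whose orbit under $f$ stays in $[-1,1]$.

  Consider the rule $p(s,q)\leftarrow c\diamond p(s',q')$, where $c$ states that all
  four variables are in $[-1,1]$ and that
  \[s'\geq\beta|s|-\gamma\;,\qquad
    \beta^2q\geq q'+2\gamma s'+\gamma^2\;,\qquad q'>2ts'-t^2\;.\]
  Let $\Omega:=\{(s,q)\in[-1,1]^2\mid q>2ts-t^2\}$. The point $(0,1)$ is in $\Omega$,
  and every point of $\Omega$ is a successor of it. So $\Ran R^k=\Omega$ for all $k$.

  \medskip\noindent\emph{If the depth is infinite, then $t\in C$.}
  No unfolding passes with $\emptyset$, so there are arbitrarily long runs that start
  outside $\Omega$. By compactness, there is an infinite sequence $(s_j,q_j)$ in
  $[-1,1]^2$ that satisfies the first two displayed constraints at each step, with
  $q_0\leq 2ts_0-t^2$. Let $V_j:=q_j-s_j^2\geq-2$. Then $V_0\leq-(s_0-t)^2$ and
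  \[\beta^2V_j\;\geq\;V_{j+1}+(s_{j+1}+\gamma)^2-\beta^2s_j^2\;\geq\;V_{j+1}\;.\]
  So all $V_j$ are non-positive, and a negative one would make the sequence tend to
  $-\infty$. Hence all are zero, which forces $s_0=t$ and $s_{j+1}=f(s_j)$.

  \medskip\noindent\emph{If $t\in C$ and $f^j(t)\neq t$ for all $j\geq 1$, then the
  depth is infinite.}
  The points $(f^j(t),f^j(t)^2)$ form an infinite run that starts outside $\Omega$.
  So no unfolding passes with $\emptyset$. We have $t\neq 0$ as $f(0)<-1$, and
  $t\neq 1$ as $f(1)=1$. Let $e:=-t/|t|$ and $\bar q:=(1+\gamma^2)/\beta^2$. Then
  $(e,0)\in\Omega$. No point $(e,q)$ with $q\leq\bar q$ has a successor, since a
  successor would have $s'=1$ and $q'\leq 1-2\gamma<-1$. On the other hand, the runs
  \[(0,\bar q),(0,1),(0,1),\dots\qquad\text{and}\qquad(e,1),(1,1),(1,1),\dots\]
  are infinite. Copy the coordinates in $\tau$ from $(e,0)$ into $(0,\bar q)$ if
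  $1\in\tau$, and into $(e,1)$ if $\tau=\{2\}$. The resulting point has no successor, so
  (C1) fails for every $R^k$ and every $\tau\neq\emptyset$.

  \medskip
  To decide whether $t\in C$, ask whether the depth is finite. If it is not, then
  $t\in C$. If it is, the orbit of $t$ leaves $[-1,1]$ or returns to $t$, and we compute
  the orbit until one of the two events occurs. \qed
\end{proof}


\section{Connections with Earlier Results}\label{sec-earlier}

Filters and the criterion are due to Payet and Mesnard~\cite{PM05}. The journal
version~\cite{PM09} corrects the logical characterization and gives an algorithm
that computes filters for a given rule. Theorem~\ref{thm-main} applies however good
such an algorithm is: no computable limit on unfolding retains all the rules for which
the criterion eventually succeeds. The theorem says nothing against other methods.
For non-strict linear constraints, looping itself is decidable~\cite{ZZG26}, so by the
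second part of Theorem~\ref{thm-main} the sufficient condition is undecidable on a class
where the property it approximates is decidable. The known undecidability results for
one rule that are closest to ours concern termination itself, over finite trees with a
given query~\cite{DLR93} or over the integers~\cite{ZZG26}. In those domains a rule is
not constrained by real convexity.

Monniaux~\cite{Mon26} proved that the success of another proof method is undecidable,
namely the existence of polyhedral invariants for linear programs. His programs have six
numerical variables and a control graph with guarded transitions. Our rule has three
arguments and one transition. The use of a parabola to separate genuine states from
their convex combinations occurs in~\cite{Mon19,Mon26}. The idea that a convex problem
can have prescribed dynamics as its extremal paths, provided that the future is
discounted strongly enough, comes from Boldrin and Montrucchio~\cite{BM86}; condition
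(\ref{eq-small}) plays that part here.

Piecewise affine maps of the plane are known to simulate machines~\cite{KCG94}, and
several properties of planar self-affine sets are undecidable~\cite{Dub93,JK14}.
These constructions do not have to place their configurations in convex position.
Lifting them to a convex surface would cost one more argument, which the encoding by
lines of Sect.~\ref{sec-lines} saves. Finally, the proof of Theorem~\ref{thm-two} uses a
variant of the familiar functional equation that links the square function to the tent
map, exploited for instance in~\cite{Yar17}.


\section{Conclusion}

For one binary rule with linear constraints, the filter criterion is decidable on each
unfolding, but it is undecidable whether some unfolding satisfies it. Three arguments
are enough, or four without strict inequalities, and the filter can be fixed once and
for all. With one argument the question is decidable. We leave open the case of arity
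two, where an algorithm would also solve the target discounted-sum problem, and the cases
of arities two and three without strict inequalities.


\end{document}
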